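\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{\bf Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbf R}
\newcommand{\Cp}{\mathbf C^+}
\renewcommand{\P}{\mathbf P}
\newcommand{\E}{\mathbf E}
\newcommand{\tP}{\widetilde{\mathbf P}}
\newcommand{\tE}{\widetilde{\mathbf E}}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\epsilon}
\newcommand{\cP}{\mathcal P}
\newcommand{\cI}{\mathcal I}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\hW}{\widehat W}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
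\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Large deviations at the cusp for eigenvalues of random Hermitian matrices with external source}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a large deviation principle for the eigenvalues of $W_n=\frac1{\sqrt n}X_n+A_n$ near a regular cusp of the spectrum. Here $X_n$ is a real or complex Wigner matrix with sub-Gaussian entries and $A_n$ is bounded and diagonal, for instance with the two values $1,-1$ in equal numbers. For a window containing of order $k$ eigenvalues, with any $1\ll k\ll n$, the speed is $k^2$. The rate function depends only on the symmetry class and on the Pearcey parameter, and at an exact cusp it differs from the logarithmic energy. We deduce that the Br\'ezin--Hikami $8/3$ law gives, on all these scales, the probability that an interval centered at an exact cusp is almost empty. For GOE and GUE noise it also gives the probability that the interval is exactly empty.
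\end{abstract}

\section{Introduction}
A local law states that, with high probability, a short interval holds the number of eigenvalues predicted by the limiting density. For Wigner matrices with an external source, such laws were studied by Tran \cite{Tran}, for a source with two values $\pm a$, and by O'Rourke and Vu \cite{OV}, on the way to universality. The typical behavior of the model is now well understood. Local statistics are universal in the bulk \cite{LSSY}, at regular edges \cite{LS}, and at the cusp which forms when two bands of the spectrum touch \cite{EKS,CEKS}. A local law for arbitrary sources is proved in \cite{CEH}. These theorems do not determine the probability that the local law fails, or say whether that probability is again universal. Rare events need not be universal, as the largest eigenvalue of a sub-Gaussian Wigner matrix shows \cite{CDG}.

In this paper we answer both questions, on the exponential scale, at the cusp. This is the part of the spectrum which is created by the source and has no counterpart for Wigner matrices.

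\begin{defn}[Wigner matrix]\label{def.wig}
A Wigner matrix of class $\beta\in\{1,2\}$ is an $n\times n$ Hermitian matrix $X_n=(X_{ij})$ with the following properties.
\begin{itemize}
\item For $i<j$, $X_{ij}=x_{ij}$ if $\beta=1$ and $X_{ij}=(x_{ij}+\ii x'_{ij})/\sqrt2$ if $\beta=2$, where $x_{ij},x'_{ij}$ are real with variance one.
\item The real variables $x_{ij},x'_{ij},X_{ii}$, called the coordinates of $X_n$, are independent and centered.
\item Every coordinate $x$ satisfies $\E\exp(x^2/K_0^2)\le2$, with $K_0$ independent of $n$.
\end{itemize}
\end{defn}
This includes Bernoulli matrices, and the matrices with a log-Sobolev inequality considered in \cite{Tran}. The \emph{matrix with external source} is
$$W_n=n^{-1/2}X_n+A_n,\qquad A_n=\diag(a_1,\dots,a_n),$$
with deterministic real $a_j$, which may depend on $n$. We write $N_I$ for the number of its eigenvalues in $I$. The following result on the microscopic scale combines the Pearcey limit \cite{BK,TW} with the asymptotics of Dai, Xu and Zhang \cite{DXZ}. The exponent $8/3$ was predicted by Br\'ezin and Hikami \cite{BH}.

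\begin{thm}[Pearcey gap probability \cite{BK,TW,DXZ}]\label{thm.pearcey}
Let $X_n$ be the GUE, let $n$ be even, and let $A_n$ have the values $1,-1$ with equal multiplicity. For fixed $s>0$, the probability that $W_n$ has no eigenvalue in $[-sn^{-3/4},sn^{-3/4}]$ has a limit $p(s)$, and $\log p(s)\sim-9\cdot2^{-17/3}s^{8/3}$ as $s\to\infty$.
\end{thm}

Fix real numbers $k=k_n$ with $k\to\infty$ and $k/n\to0$, and put
$$b_p=\frac1n\sum_ja_j^{-p},\qquad \eps=\Big(\frac{k}{b_4n}\Big)^{1/4},\qquad \eta=b_4\eps^3,\qquad E_*=-b_1 .$$
Thus $k=n\eta\eps$. We assume throughout the following condition on the source.

\medskip
\noindent{\bf Condition $\mathbf C_\tau$:} {\it There are constants $c_0>0$ and $\tau\in\R$ such that}
$$c_0\le|a_j|\le c_0^{-1},\qquad b_3=0,\qquad b_2=1+(\tau+o(1))\,b_4\eps^2 .$$

To explain it, let $s(z)$ solve Pastur's equation $s=\frac1n\sum_j(a_j-z-s)^{-1}$. For $\omega=z+s$,
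\begin{equation}\label{pastur}
z=\omega-\frac1n\sum_j\frac1{a_j-\omega}=E_*+(1-b_2)\omega-b_3\omega^2-b_4\omega^3+O(|\omega|^4).
\end{equation}
A \emph{regular cusp} is a point where the first two derivatives of this map vanish, at positive distance from the spectrum of $A_n$. Adding a scalar to $A_n$ moves it to $\omega=0$. The Pearcey parameter $\tau$ allows a small gap ($\tau<0$) or a small positive minimum of the density ($\tau>0$). The source $\pm a$ with equal multiplicities and $a=1-\frac\tau2\sqrt{k/n}$ satisfies $\mathbf C_\tau$.

We study $\hW_n=(W_n-E_*)/\eta$. Let $n_-$ be the number of negative $a_j$. The \emph{profile} of an $n\times n$ Hermitian matrix $M$ with eigenvalues $x_1\le\dots\le x_n$ is
$$q_M(u)=x_{n_-+\lceil ku\rceil},\qquad u\in\R,$$
where $x_i=-\infty$ for $i<1$ and $x_i=\infty$ for $i>n$. Its inverse function is the centered counting function $F_M(x)=(\#\{i:x_i\le x\}-n_-)/k$. Let $\cP$ be the space of nondecreasing maps $q:\R\to[-\infty,\infty]$, modulo null sets, with the metric
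$$d(q,q')=\int|\arctan q(u)-\arctan q'(u)|\,\frac{du}{1+u^2}.$$
It is compact, and convergence in it is almost everywhere convergence. By Fubini's theorem the distance between two profiles equals the distance between their inverses.

For $\theta\in\R$ and $w\in\Cp=\{\im w>0\}$, let $S_\theta(w)$ be the unique root in $\Cp$ of
$$S^3+\theta S+w=0 .$$
Put $\rho_\theta(x)=\frac1\pi\im S_\theta(x+\ii0)$ and $F_\theta(x)=\int_0^x\rho_\theta$, and let $\gamma_\theta$ be the inverse of $F_\theta$. For example, $\rho_0(x)=\frac{\sqrt3}{2\pi}|x|^{1/3}$. For $q$ in $\cP_\theta=\{q\in\cP:q-\gamma_\theta\in L^2\}$ define
$$S_q(w)=S_\theta(w)+\int\Big(\frac1{q(u)-w}-\frac1{\gamma_\theta(u)-w}\Big)du .$$
We show in Lemma \ref{lem.flow} that for $t>0$ there is a unique $\Pi_tq\in\cP_{\theta+t}$ with
\begin{equation}\label{flow}
S_{\Pi_tq}\big(w-tS_q(w)\big)=S_q(w)\qquad\text{whenever } w-tS_q(w)\in\Cp .
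\end{equation}
This is free convolution with a semicircle law, for measures of infinite mass. One has $\Pi_t\gamma_\theta=\gamma_{\theta+t}$.

\begin{defn}[Rate function]
A chain with step $\Delta>0$ and length $m\ge1$ is a sequence $q_j\in\cP_{\tau-(m-j)\Delta}$, $0\le j\le m$, with $q_0=\gamma_{\tau-m\Delta}$. Its action is
$$\cA=\frac1{4\Delta}\sum_{j=1}^m\|q_j-\Pi_\Delta q_{j-1}\|_{L^2}^2 .$$
For $q\in\cP$ we set, with the infimum taken over chains of all lengths,
$$\cI_\tau(q)=\lim_{r\downarrow0}\ \inf\{\cA:\ \Delta\le r,\ d(q_m,q)\le r\}.$$
\end{defn}

Our main results are the following.

\begin{thm}[Large deviations at the cusp]\label{thm.main}
Let $X_n$ be as in Definition \ref{def.wig}, let $k\to\infty$ with $k/n\to0$, and assume $\mathbf C_\tau$. Then for every Borel set $B\subset\cP$,
$$-\beta\inf_{B^\circ}\cI_\tau\le\liminf_{n\to\infty}\frac{\log\P(q_{\hW_n}\in B)}{k^2}\le\limsup_{n\to\infty}\frac{\log\P(q_{\hW_n}\in B)}{k^2}\le-\beta\inf_{\overline B}\cI_\tau .$$
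The function $\cI_\tau$ is lower semicontinuous and vanishes only at $\gamma_\tau$.
\end{thm}

\begin{thm}[Gap asymptotics]\label{thm.gap}
Assume in addition that $\tau=0$. Let $I=[E_*-\eta,E_*+\eta]$, so that $n^{-3/4}\ll\eta\ll1$ and $k^2=b_4^{-2/3}n^2\eta^{8/3}$. Then
$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}\frac{\log\P(N_I\le\delta k)}{k^2}=\lim_{\delta\downarrow0}\liminf_{n\to\infty}\frac{\log\P(N_I\le\delta k)}{k^2}=-\frac{9\beta}{2^{20/3}} .$$
If $X_n$ is the GOE or the GUE, then $k^{-2}\log\P(N_I=0)$ converges to the same constant.
\end{thm}

For other entry distributions we obtain only the upper bound on $\P(N_I=0)$.

\begin{remark}
The rate $\beta\cI_0$ is not the log-gas rate $\frac\beta2\int_0^\infty|\hat\sigma(p)|^2dp/p$, where $\sigma$ is the eigenvalue measure minus $\rho_0\,dx$. Indeed, $\sqrt{(1-x^2)_+}$ has Fourier transform $\pi J_1(p)/p$, and $\int_0^\infty J_1(p)^2dp/p=\frac12$. By Cauchy--Schwarz, the log-gas cost of emptying $(-1,1)$ is at least $\beta(\int_{-1}^1\sqrt{1-x^2}\rho_0\,dx)^2>0.093\beta$. On the other hand, $9\cdot2^{-20/3}<0.089$.
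\end{remark}

\begin{remark}
The closest earlier large deviation results concern Gaussian models. Those of \cite{BG,CG,GZ} describe the whole spectrum, and $\cI_\tau$ is modeled on the dynamical rate function of \cite{CG,GZ}. Holcomb and Valk\'o \cite{HV} treat the number of points of the bulk limit process in a long interval. For general entries, Tao and Vu \cite{TV} give stretched exponential bounds for $N_I$ without a source, and Riabov \cite{Ri} describes the Gaussian fluctuations at the cusp. To our knowledge Theorems \ref{thm.main} and \ref{thm.gap} are new even for Gaussian entries.

Several tools below are borrowed. The method of characteristics for local laws is used, for example, in \cite{HL,SW}; we run it along the corners of $W_n$. Short time continuity of the Ornstein--Uhlenbeck flow comes from \cite{BY}; we prove it for exponentially small probabilities. The formula of Bou\'e and Dupuis \cite{BD} was applied to matrix Brownian motion in \cite{Da}.
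\end{remark}

The paper has five more sections. Section \ref{sec.fluc} proves a local law near the cusp with Gaussian tails. Section \ref{sec.ou} shows that a small Gaussian component can be added to $X_n$, and Section \ref{sec.gauss} finds the large deviations produced by this component. Section \ref{sec.proof} shows that the deviations of the remaining matrix are forgotten, which proves Theorem \ref{thm.main}. Section \ref{sec.gap} proves Theorem \ref{thm.gap}.

Constants $c,C>0$ are independent of $n$, and $f\asymp g$ means $cg\le f\le Cg$. For a matrix, $\im G=(G-G^*)/2\ii$ and $\re G=(G+G^*)/2$. We use the Hanson--Wright inequality \cite{RV} in the following form. If $Y$ is a real quadratic form with matrix $B$ in independent centered sub-Gaussian variables, then $\log\E e^{t(Y-\E Y)}\le Ct^2\Tr B^*B$ for $|t|\le c/\|B\|$.

\section{Fluctuation of the spectral distribution near the cusp}\label{sec.fluc}
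For a Hermitian matrix $M$ with eigenvalues $x_i$ and for $w\in\Cp$ put
$$S_M(w)=\frac1k\sum_i\frac1{x_i-w}-\frac{b_1}\eps,\qquad H_M(w)=-\frac1k\sum_i\arg(x_i-w)-\frac{\pi n_-}k-\frac{b_1}\eps\im w .$$
All arguments and logarithms are principal. Then $dH_M=\im(S_M\,dw)$. If $w=x+\ii v$ and $x$ is not an eigenvalue, then
\begin{equation}\label{count}
\pi F_M(x)=H_M(w)-v\re S_M(w)-\int\psi\Big(\frac{x'-x}v\Big)dF_M(x'),
\end{equation}
where $\psi(t)=\arctan(1/t)-t/(1+t^2)=O((1+|t|)^{-3})$. The integral is therefore $O(v\im S_M(w))$. The same identities hold for $F_\theta$, $S_\theta$ and
$$H_\theta=-\im\big(\tfrac\theta2S_\theta^2+\tfrac34S_\theta^4\big).$$

\begin{lem}\label{lem.normal}
If $H_{M_n}$ and $S_{M_n}$ are bounded at one point, then $H_{M_n}$ converges along a subsequence. If $H_{M_n}\to H$ pointwise, then $H_{M_n}$ and $S_{M_n}$ converge locally uniformly and $q_{M_n}$ converges in $\cP$. The inverse $F$ of the limiting profile is finite and is determined by $H$ through \eqref{count}.
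\end{lem}
\begin{proof}
The functions $S_{M_n}$ map $\Cp$ into itself, so the first claim follows from Montel's theorem. If $H_{M_n}$ converges, its horizontal increments and Harnack's inequality bound $\im S_{M_n}$, and hence $S'_{M_n}$, locally. A vertical increment then bounds $\re S_{M_n}$. So the convergence is locally uniform. The measures $dF_{M_n}$ converge vaguely, with $\int(1+x^2)^{-1}dF_{M_n}$ bounded, and we can pass to the limit in \eqref{count} away from the atoms.
\end{proof}

Let $W^{[N]}$ be the upper left $N\times N$ corner of $W_n$ and let $g_N(z)=z+\frac1n\Tr(W^{[N]}-z)^{-1}$. Fix a small constant $c_1$ and a point $\omega=x+\ii y$ with $|x|\le c_1$ and $0<y\le c_1$. Define
$$m_j=\frac1{a_j-\omega},\qquad z_N=\omega-\frac1n\sum_{j\le N}m_j,\qquad y_N=\im z_N=y\Big(1-\frac1n\sum_{j\le N}|m_j|^2\Big).$$
We assume $y_n>0$ and put $K=nyy_n$ and $\chi=y^2|\omega|/y_n$. The errors to be estimated are
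$$\delta_N=g_N(z_N)-\omega,\qquad D_N=ny_N\delta_N,$$
$$h_N=\im\Big[\sum_{j\le N}\log(a_j-\omega)+\frac n2(\omega-z_N)^2-\Tr\log(W^{[N]}-z_N)\Big].$$
They vanish at $N=0$. Let $\cR(\omega)=\max_{N\le n}(|D_N|+|h_N|)$.

\begin{prop}[Fluctuation along the corners]\label{prop.fluc}
With constants depending only on $c_0$ and $K_0$, the following hold.

(i) If $\Lambda=\log(2+\chi)$ and $C\Lambda\le s\le K$, then $\P(\cR(\omega)\ge s)\le Ce^{-cs^2/\Lambda}$.

(ii) If $2y\le c_1$, $\sqrt\chi+\sqrt y\log(y/y_n)\le\vartheta\le1$ and $C\le s\le\vartheta^2K$, then
$$\P(\cR(\omega)\ge s)\le Ce^{-cs^2/\vartheta}+Ce^{-c\vartheta^4K^2}.$$
\end{prop}

\begin{proof}
Let $C\le s\le K$, and let $N_*$ be the first $N$ with $|D_N|+|h_N|\ge s$. Define
$$\ell_N=\frac{y_{N-1}-y_N}{y_N}\asymp\frac y{ny_N},\qquad r_N=\frac{y_N^3}{ny}\Tr|W^{[N]}-z_N|^{-4},$$
$$\varphi_N=\sqrt{r_{N-1}}+y,\qquad Q_N=\sum_{j\le N}\ell_j\varphi_j .$$
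Since $ny_N\ge K/y$ is large, $\ell_N\le y$ and $|z_N-z_{N-1}|\le y_N/10$. Also $\sum_N\ell_Ny_n/y_N\le C$.

\medskip
\emph{Step 1: adding one row.} Fix $N\le N_*$. Write $g=g_{N-1}$, $\delta=\delta_{N-1}$, $r=r_{N-1}$, $m=m_N$, $\ell=\ell_N$, $\varphi=\varphi_N$, $g'=g'(z_{N-1})$ and $G=(W^{[N-1]}-z_N)^{-1}$. We have $|\delta|\le yy_n/y_{N-1}\le y$. Hence $r\le2$ and $|g'|\le(y+|\delta|)/y_{N-1}$, and
$$\tfrac1n\Tr|G|^2\le Cy/y_N,\qquad \tfrac1n\Tr|G|^3\le C\sqrt r\,y/y_N^2,\qquad\tfrac1n\Tr|G|^4\le Cry/y_N^3 .$$
The middle bound follows from the other two. It gives $|\im g'|\le C\sqrt r\,y/y_N$, and $|g''|\le C\sqrt r\,y/y_N^2$ on the segment $[z_{N-1},z_N]$. Thus
\begin{equation}\label{tdelta}
\tilde\delta:=g(z_N)-\omega=\delta-\frac{mg'}n+O\Big(\frac{\ell\sqrt r}{ny_N}\Big)=\delta+O(\ell).
\end{equation}
Put $\tilde m=(a_N-\omega-\tilde\delta)^{-1}$. Then $\tilde m=m+m\tilde m\tilde\delta$ and $|\im\tilde m|\le Cy$. Let $v$ be the last column of $W^{[N]}$ without its diagonal entry, and set
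$$Z=v^*Gv-\tfrac1n\Tr G-n^{-1/2}X_{NN},\qquad Z'=v^*G^2v-\tfrac1n\Tr G^2,$$
$$V=y|Z|+y_N|Z'|+|\im Z|,\qquad U=\ell\varphi+V\min(1,|Z|)+\one_{|Z|>c},$$
with a small $c$. The Schur complement of the corner in $W^{[N]}-z_N$ is $\tilde m^{-1}-Z$, so
$$\delta_N=\tilde\delta+\frac1n\,\frac{g'(z_N)+Z'}{\tilde m^{-1}-Z}.$$
In the last quotient, the numerator has modulus at most $1+\|Gv\|^2$, and the denominator has imaginary part $-y_N(1+\|Gv\|^2)$. So the quotient is bounded by $1/y_N$. We use this bound if $|Z|>c$ and expand in $Z$ otherwise. With \eqref{tdelta} we obtain
\begin{equation}\label{recD}
D_N=\mu_ND_{N-1}+y_N\big(\tilde mZ'+\tilde m^2g'(z_N)Z\big)+O(U),\qquad\mu_N=\frac{y_N}{y_{N-1}}\Big(1+\frac{m\tilde mg'}n\Big).
\end{equation}
Since $y_N/y_{N-1}=1-y|m|^2/(ny_{N-1})$, the bound on $|g'|$ gives
\begin{equation}\label{mu}
|\mu_N|\le1+C\ell(|\delta|/y+\ell)\le1+C\ell_Ny_n/y_N .
\end{equation}
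In the same way, the Schur formula for the determinant and Taylor's formula give
$$h_{N-1}-h_N=\im\Big[\log(\tilde m^{-1}-Z)-\log(m^{-1})+m\delta-\frac{m^2g'}{2n}\Big]+O(\ell\varphi).$$
For $|Z|\le c$ the difference of the logarithms is $\log(1-m\tilde\delta)+\log(1-\tilde mZ)$, and its imaginary part is always bounded. By \eqref{tdelta}, the terms linear in $\delta$ cancel. Moreover $|\im(m^2g')|/n\le C\ell\varphi$, and $\im\log(1-\zeta)=-(1+O(|\zeta|))\im\zeta$ for small $\zeta$. Therefore
\begin{equation}\label{rech}
h_N=h_{N-1}+\im(\tilde mZ)+O(|\delta|^2+U).
\end{equation}

\emph{Step 2: exponential moments.} Condition on $W^{[N-1]}$ and let $1\le t\le cK$. Each of the five real variables $Y$ given by $\im Z$ and the real and imaginary parts of $yZ$ and $y_NZ'$ satisfies $\log\E e^{\pm CtY}\le C't^2\ell\varphi^2$, by the Hanson--Wright inequality. Also
$$\E|Z|^2\le C\ell,\qquad\E V^2\le C\ell\varphi^2,\qquad e^{Ct}\P(|Z|>c)\le Ce^{-cny_N}\le Cy\ell .$$
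For $a\ge0$ we have $\exp(a\min(1,|Z|))\le\cosh(2a)+2a|Z|$. Take $a=CtV$ and use the convexity of $\cosh$. H\"older's inequality then gives
\begin{equation}\label{mgf}
\log\E\exp\big(t(L+CU)\big)\le C't^2\ell\varphi
\end{equation}
for every linear combination $L$ of the five variables with bounded coefficients.

Let $\Gamma_N=\prod_{j\le N}(1+C\ell_jy_n/y_j)$, which is bounded. The function
$$I_0(D)=\frac1{2\pi}\int_0^{2\pi}\exp\big(\re(e^{\ii\phi}D)\big)d\phi$$
increases with $|D|$ and is at least $ce^{|D|/2}$. By \eqref{recD}--\eqref{mgf}, the processes
$$I_0(tD_N/\Gamma_N)e^{-Ct^2Q_N}\qquad\text{and}\qquad\exp\Big(\pm th_N-Ct\sum_{j<N}|\delta_j|^2-Ct^2Q_N\Big),$$
stopped at $N_*$, are supermartingales. For $N\le N_*$ we have
$$\sum_{j<N}|\delta_j|^2\le CK^{-1}\max_{j<N}|D_j|^2\le C\max_{j<N}|D_j|.$$
Apply the maximal inequality with $t=cs/Q$, to the first process if $|D_j|$ reaches a small multiple of $s$, and to the second otherwise. This gives
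\begin{equation}\label{stopped}
\P(N_*\le n,\ Q_{N_*}\le Q)\le Ce^{-cs^2/Q}\qquad\text{if } CQ\le s\le K\min(1,Q).
\end{equation}

\emph{Step 3: the bound on $Q_{N_*}$.} The trivial bound $Q_{N_*}\le C\log(y/y_n)$ grows with $n$. To improve it we compare $\omega$ with $\omega'=x+2\ii y$. Because $b_3=0$ and $(n-N)/n\le Cy_N/y$, the second derivative of $\omega\mapsto z_N(\omega)$ is $O(|\omega|+y_N/y)$ on $[x,\omega']$. Expanding at the real point $x$,
$$z_N(\omega')=z_N+\ii y_N+O(e_Ny_N),\qquad e_N=y+\chi y_n/y_N .$$
By the spectral decomposition,
$$\tfrac34yr_N\le\im g_N(z_N)-\tfrac12\im g_N(z_N+\ii y_N).$$
If $e_N$ is small, Harnack's inequality gives $\im g_N(z_N+\ii y_N)\ge(1-Ce_N)(2y-|\delta_N(\omega')|)$. Hence for all $N<N_*$
$$r_N\le C\min\big(1,\ y+\Xi y_n/y_N\big),\qquad\Xi=\chi+(s+\cR(\omega'))/K .$$
Comparing the sum $Q_{N_*}$ with an integral in $\log y_N$, we get
\begin{equation}\label{Qbound}
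Q_{N_*}\le C\log(1+\sqrt\Xi)+C\sqrt y\log(y/y_n).
\end{equation}
The last term is at most $C\Lambda$, since $y/y_n\le\chi/y^2$.

For (i), let $\omega_j=x+2^j\ii y$ for $0\le j\le J$, where $J$ is the last index with $2^Jy\le c_1$. The ratio $y_n/y$ increases with $y$, so $K(\omega_j)\ge4^jK$ and $\chi(\omega_j)\le4^j\chi$. If $\cR(\omega)\ge s$, let $j$ be the last index with $\cR(\omega_j)\ge2^js$. For the point $\omega_j$ and the level $2^js$ we have $Q_{N_*}\le C(\Lambda+j)$. This follows from \eqref{Qbound} if $j<J$ and from the trivial bound if $j=J$. By \eqref{stopped},
$$\P(\cR(\omega)\ge s)\le C\sum_{j\ge0}\exp\big(-c4^js^2/(\Lambda+j)\big)\le Ce^{-c's^2/\Lambda}.$$
For (ii), part (i) gives $\P(\cR(\omega')\ge\vartheta^2K)\le Ce^{-c\vartheta^4K^2}$. Outside this event $Q_{N_*}\le C\vartheta$ by \eqref{Qbound}, and \eqref{stopped} applies.
\end{proof}

We need this estimate for $\hW_n$ and also for matrices with slightly less noise. For fixed $t\ge0$ let
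\begin{equation}\label{minus}
\sigma=1-tb_4\eps^2,\qquad M_n^{(t)}=\eta^{-1}\big(\sqrt{\sigma/n}\,X_n+A_n+\sigma b_1\big).
\end{equation}
Thus $M_n^{(0)}=\hW_n$.

\begin{cor}\label{cor.fluc}
Fix $t\ge0$ and $w\in\Cp$. With $\theta=\tau-t$, $\zeta=S_\theta(w)$ and $M=M_n^{(t)}$, put
$$\kappa(w)=\im w\im\zeta,\qquad\chi(w)=(\im\zeta)^2|\zeta|/\im w,$$
$$\cD(w)=|H_M(w)-H_\theta(w)|+\im w\,|S_M(w)-S_\theta(w)|.$$
For $0<s<\kappa$,
$$\limsup_{n\to\infty}k^{-2}\log\P(\cD(w)\ge s)\le-cs^2/\log(2+\chi).$$
If $\chi\le c$ and $s\le c\chi\kappa$, the right side can be replaced by $-c\min(s^2/\sqrt\chi,\chi^2\kappa^2)$. The constant $c$ depends only on $c_0$ and $K_0$.
\end{cor}
\begin{proof}
First let $t=0$ and $w_n\to w$. By \eqref{pastur} and Hurwitz's theorem, there is $\omega=\eps(\zeta+o(1))$ with $z_n(\omega)=E_*+\eta w_n$. For this point, $K/k\to\kappa(w)$, $\chi\asymp\chi(w)$ and $\sqrt y\log(y/y_n)\to0$. Taylor expansion in $\omega$, up to fourth order for $h_n$, gives
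$$D_n/k=\im w_n\,(S_M(w_n)-\zeta)+o(1),\qquad h_n/k=H_M(w_n)-H_\tau(w)+o(1),$$
with deterministic errors. Now apply Proposition \ref{prop.fluc}, with $\vartheta=C\sqrt{\chi(w)}$ in part (ii).

For $t>0$, the source $A_n/\sqrt\sigma$ satisfies $\mathbf C_{\tau-t}$ with the same $k$. If $H'$ is the function associated with this model, then $H_M(w)=H'(w/\sigma)$. So the first case applies.
\end{proof}

Taking $w=\ii v$ with $v$ large and using Lemma \ref{lem.normal}, we obtain the following tightness property, uniformly in the law of $X_n$. For each $L$ there is a compact set $\mathcal C_L$ of harmonic functions, on which the profile is a continuous function of $H$ and has a finite inverse, such that for large $n$
\begin{equation}\label{tight}
\P(H_{\hW_n}\notin\mathcal C_L)\le e^{-Lk^2}.
\end{equation}

\section{Adding a Gaussian component}\label{sec.ou}
For a continuous function $\Phi$ on $\cP$ let
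$$\mathcal V_n(X_n)=-k^{-2}\log\E\exp\big(-k^2\Phi(q_{\hW_n})\big).$$

\begin{prop}\label{prop.ou}
Fix $t>0$, let $\sigma$ be as in \eqref{minus}, and let $X_n^G$ be an independent GOE or GUE matrix of the same class as $X_n$. Then $\mathcal V_n(X_n)-\mathcal V_n(\sqrt\sigma X_n+\sqrt{1-\sigma}X_n^G)\to0$.
\end{prop}

The proof rests on the following observation. The weight $e^{-k^2\Phi}$ changes the law of the matrix drastically, but it changes the conditional law of one row only mildly, because the density of eigenvalues is small at the cusp.

\begin{proof}
By \eqref{tight} and the Stone--Weierstrass theorem, we may replace $-k^2\Phi$ by
$$f=k^2\Psi\big(H_{\hW_n}(w_1),\dots,H_{\hW_n}(w_p)\big),\qquad\Psi\in C_c^\infty(\R^p).$$
The two matrices are joined by the Ornstein--Uhlenbeck flow, run for time $-\log\sigma=O(\eps^2)$. The flow preserves Definition \ref{def.wig}, with a larger $K_0$. Let $\tP$ be the law proportional to $e^f\P$ at a given time. The time derivative of $\log\E e^f$ is
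\begin{equation}\label{gen}
\frac12\sum_x\tE\big[\varsigma_x\big(\partial_x^2f+(\partial_xf)^2\big)-x\,\partial_xf\big].
\end{equation}
The sum is over the coordinates, with $\varsigma_x=1$ off the diagonal and $\varsigma_x=2/\beta$ on it. Put $R=\eps^{-1/10}$. We will bound \eqref{gen} by $CR^3n^2\eps^7\asymp R^3k^2/\eps$, which is enough. Note that $Rk\ge cn^{1/40}$.

\medskip
\emph{Step 1: resolvent bounds under $\tP$.} Let $G=(W_n-z)^{-1}$, where $z$ is any of the points $E_*+\eta w_l$. Superscripts denote removed rows and columns, and $\mathbf G$ is the block of $G$ with indices $i,j$. For a small constant $c_2$, let $\cE$ be the event that for all $l,i,j$
$$|X_{ij}|\le c_2\sqrt n,\qquad|G_{ij}-\one_{i=j}/a_i|\le c_2,\qquad\im G_{ii}\le R\eps .$$
We claim that
\begin{equation}\label{good}
\tP(\cE^c)\le e^{-cRk}.
\end{equation}
Apply Proposition \ref{prop.fluc}(i) at $\omega=\ii R^{1/8}\eps$ with $s=K$. Here $z_n=E_*+(\ii+o(1))R^{3/8}\eta$, $K\asymp\sqrt Rk$ and $\chi=O(1)$. So $|g_n(z_n)|\le2R^{1/8}\eps$ outside an event of probability $Ce^{-cRk^2}$. Since $|f|\le Ck^2$, this is also true under $\tP$. As $|\lambda-z_n|\le CR^{3/8}|\lambda-z|$ for real $\lambda$, it follows that $|g_n(z)|\le C\sqrt R\eps$. By interlacing, $|z+\frac1n\Tr G^{(ij)}|\le C\sqrt R\eps$.

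Condition on a minor $W^{(ij)}$ with this property. Let $\mathbf v$ consist of the columns $i,j$ of $W_n$ without their entries $i,j$, and let $\mathbf X$ be the $2\times2$ block of $X_n$. Then
$$\mathbf G^{-1}=\diag(a_i,a_j)+n^{-1/2}\mathbf X-z-\mathbf v^*G^{(ij)}\mathbf v .$$
Apply the Hanson--Wright inequality to $G^{(ij)}$ and to $\im G^{(ij)}$. The conditions of $\cE$ on this block fail with conditional $\P$-probability at most $Ce^{-cn\eta}+Ce^{-cR\eps n\eta}\le Ce^{-cRk}$. By interlacing, changing two rows and columns changes $f$ by at most $Ck$. So the conditional $\tP$-probability is at most $e^{Ck}$ times larger. A union bound proves \eqref{good}. The derivatives of $f$ and the moments $\tE x^2$ are bounded by powers of $n$, so events as unlikely as $\cE^c$ are negligible in \eqref{gen}.

\medskip
\emph{Step 2: one row.} Put $\xi_{ij}=kn^{-1/2}\sum_l|(\im G(E_*+\eta w_l))_{ij}|$. We claim that for each $i$
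\begin{equation}\label{row}
\tE\,\one_{\cE}\sum_{j\ne i}\min(\xi_{ij}^2,\xi_{ij}^3)\le CR^3k\eps^3 .
\end{equation}
It suffices to treat one value of $l$. Let $v=n^{-1/2}\mathbf x$ be the $i$th column of $W_n$ without its diagonal entry. Away from the index $i$ we have $Ge_i=-G_{ii}G^{(i)}v$, and so
$$(\im G)e_i=-(\re G_{ii})(\im G^{(i)})v-(\im G_{ii})(\re G^{(i)})v .$$
On $\cE$ we have $\|Ge_j\|^2\le CR\eps/\eta$ for all $j$. The same bound follows for $G^{(i)}v$ and for $G^{(i)}e_j=Ge_j-(G_{ij}/G_{ii})Ge_i$. The second term in the last display therefore contributes at most $CR^3k\eps^4$ to \eqref{row}.

After multiplication by $kn^{-1/2}$, the first term has entries bounded by $C\eps|(B\mathbf x)_j|$, where $B=\eta\im G^{(i)}$. Here $\|B\|\le C$. On $\cE$, the rows of $B$ have squared norm at most $CR\eps^4$, and $\|B\mathbf x\|^2\le CRk$. So the first term contributes at most
$$CRk\eps^3+C\eps^2\,\tE\,\one_\cE\phi(\mathbf x),\qquad\phi(\mathbf x)=\sum_j\big(|(B\mathbf x)_j|-1\big)_+^2 .$$

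Condition on $W^{(i)}$. By \eqref{good} and Markov's inequality, we may assume that the conditional $\tP$-probability of $\cE^c$ is at most $e^{-cRk}$. The same then holds for $\P$, with a smaller $c$. The function $kH_{\hW_n}(w_l)$ depends on the $i$th row only through the summand $\arg G_{ii}$, which oscillates by at most $CR\eps$ on $\cE$. Hence the conditional density $d\tP/d\P$ is at most $e^{CR\eps k}$ on $\cE$. By Jensen's inequality, conditionally on $W^{(i)}$,
$$c\,\tE\,\one_\cE\phi\le CR\eps k+\log\E e^{c\phi(\mathbf x)}.$$
A centered sub-Gaussian variable $x$ is dominated in the convex order by a centered Gaussian of bounded variance, as one sees by comparing $\E(\pm x-a)_+$ for $a\ge0$. Since $e^{c\phi}$ is convex, we may take $\mathbf x$ Gaussian in the last term. The Maurey--Pisier inequality \cite{Pi} states that $\E e^{F-\E F}\le\E e^{\pi^2|\nabla F|^2/8}$ for the standard Gaussian measure. As $|\nabla\phi|^2\le C\phi$, it gives $\E e^{c\phi}\le e^{c\E\phi}(\E e^{c\phi})^{1/2}$ for small $c$. Thus
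$$\log\E e^{c\phi}\le2c\,\E\phi\le Cn\exp\big(-c/(R\eps^4)\big)\le\eps k .$$
This proves \eqref{row}.

\medskip
\emph{Step 3: one coordinate.} Let $x$ be a coordinate of $X_{ij}$. Condition on all the others, and assume that $\cE$ holds for some value of $x$. Changing $x$ within $|x|\le2c_2\sqrt n$ adds a small Hermitian matrix to $\mathbf G^{-1}$. So $\|\mathbf G\|\le C$ and $\|\im\mathbf G\|\le CR\eps$ on this interval. Its complement has conditional probability at most $e^{Ck-cn}$ under both laws, and we ignore it.

If $\mathsf E=\partial_xX_n$, then $|\partial_x^rH_{\hW_n}(w_l)|=(r-1)!\,k^{-1}n^{-r/2}|\im\Tr(G\mathsf E)^r|$. Put $\nu=R\eps^5$ and $\xi(x)=k^2\sum_l|\partial_xH_{\hW_n}(w_l)|$. Since $\Tr((\re G)\mathsf E)^r$ is real, we find that $\xi\le C\xi_{ij}$, that $\xi$ is $C\nu$-Lipschitz, and that
$$|f'|\le C\xi,\qquad|f''|\le C(\nu+\xi^2),\qquad|f'''|\le C(\nu n^{-1/2}+\nu\xi+\xi^3).$$
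With $\xi_0=\xi(0)$ we get $|f(x)-f(0)|\le C\xi_0|x|+C\nu x^2$. Sub-Gaussianity then gives $\tE e^{cx^2}\le Ce^{C\xi_0^2}$, and so $\tE x^2\le C(1+\xi_0^2)$. It follows that the conditional expectation of the summand in \eqref{gen} is $O(\nu+\xi_0+\xi_0^2)$. For the diagonal coordinates, $\xi_0\le CRk\eps/\sqrt n$, so together they contribute at most $CR^2k^2/\eps$.

Now let $i\ne j$. If $\xi_0\le1$, expand $(e^f)''-x(e^f)'$ at $x=0$. As $\E x=0$ and $\E x^2=1$, only the remainder containing $(e^f)'''$ survives. If $\xi_0>1$, use the previous bound. In both cases the conditional expectation of the summand has modulus at most
$$C\big(\min(\xi_0^2,\xi_0^3)+\nu^{3/2}+\nu n^{-1/2}\big).$$
With conditional $\tP$-probability at least $1/2$ we have $|x|\le C(1+\xi_0)$, and then $\xi_0\le C\xi_{ij}+C\nu$. So we can replace $\min(\xi_0^2,\xi_0^3)$ by the conditional mean of $\min(\xi_{ij}^2,\xi_{ij}^3)$. Finally, $\nu^{3/2}+\nu n^{-1/2}\le CR^2\eps^7$. Summing over $x$ and using \eqref{row} completes the proof.
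\end{proof}

\section{Large deviations of the Gaussian component}\label{sec.gauss}
Write $\|M\|_2^2=k^{-1}\Tr M^2$. Let $B_t^0$ be the matrix Brownian motion of class $\beta$ whose density at time $t$ is proportional to $\exp(-\beta k^2\|B\|_2^2/4t)$, and let $B_t=B_t^0+tb_1/\eps$. The rescaled matrix built from $\sqrt\sigma X_n+\sqrt{1-\sigma}X_n^G$ has the law of
\begin{equation}\label{decomp}
M_n^{(t)}+B_t,
\end{equation}
with independent summands. For $q\in\cP_\theta$ define
$$H_q(w)=H_\theta(w)+\int\big(\arg(\gamma_\theta(u)-w)-\arg(q(u)-w)\big)du .$$
We write $M_n\Rightarrow q$ if $H_{M_n}\to H_q$. By Lemma \ref{lem.normal}, this implies $S_{M_n}\to S_q$ and $q_{M_n}\to q$.

The $i$th \emph{cell} is the set of $u$ with $n_-+\lceil ku\rceil=i$. For a function $Y$ on $\R$, let $Y[M]$ be the matrix which multiplies the $i$th eigenvector of $M$ by the average of $Y$ over the $i$th cell. Then $\|Y[M]\|_2\le\|Y\|_{L^2}$.

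\begin{lem}[Moving eigenvalues]\label{lem.move}
(i) Suppose that $H_{M_n}\to H$ and that the limiting profile $q$ is finite. If $Y\in L^p$ with $2\le p<\infty$, then
$$H_{M_n+Y[M_n]}(w)\to H(w)+\int\big(\arg(q-w)-\arg(q+Y-w)\big)du .$$

(ii) If $M_n\Rightarrow q\in\cP_\theta$ and $\|M_n'-M_n\|_2\to a<\infty$, then along a subsequence $M_n'\Rightarrow q'\in\cP_\theta$, with $\|q'-q\|_{L^2}\le a$.
\end{lem}
\begin{proof}
In both parts the new eigenvalues are described by $q_n+Y_n$, where $q_n=q_{M_n}$ and the step functions $Y_n$ are bounded in $L^p$ and converge almost everywhere. In (ii) this holds with $p=2$ along a subsequence, by the Hoffman--Wielandt inequality and the compactness of $\cP$, and Fatou's lemma gives the norm bound.

The change in $H$ is $\int(\arg(q_n-w)-\arg(q_n+Y_n-w))du$, over the $n$ cells. On $|u|\le L$ we use bounded convergence. On $|u|>L$ we have $|q_n-w|\ge L'$ for large $n$, where $L'\to\infty$ as $L\to\infty$. The part of this region where $|Y_n|>L'/2$ has measure $O(L'^{-p})$. On the rest the integrand is $O(|Y_n||q_n-w|^{-2})$. Since $\int|q_n-w|^{-2}du=\im S_{M_n}(w)/\im w$ is bounded, H\"older's inequality bounds this contribution by $CL'^{-2/p}$.
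\end{proof}

\begin{lem}[The free flow]\label{lem.flow}
The profile $\Pi_tq$ in \eqref{flow} exists and is unique. Let $M_n$ be random matrices independent of $B$. Every sequence of values of $n$ has a subsequence for which, almost surely, the following holds: along any further subsequence on which $M_n\Rightarrow q\in\cP_\theta$, we have $M_n+B_t\Rightarrow\Pi_tq$.
\end{lem}
\begin{proof}
Fix $w$ and $L$. Let $\zeta=S_{M_n}(w)$ and $w_s=w-s\zeta$, and work on the event $|\zeta|\le L$, $\im w_t\ge1/L$. Let $S,S',S'',H$ and the resolvent $G$ refer to $M_n+B_s$ at the point $w_s$. It\^o's formula gives
\begin{align*}
dS&=\Big[(S-\zeta)S'+\frac{2-\beta}{2\beta k}S''\Big]ds-\frac1k\Tr(G^2dB_s^0),\\
dH&=\im\Big[\frac12S^2-\zeta S+\frac{2-\beta}{2\beta k}S'\Big]ds-\frac1k\im\Tr(G\,dB_s^0).
\end{align*}
As long as $|S-\zeta|\le1$, the quantities $k^{-1}\Tr|G|^p$ with $2\le p\le4$ are bounded. So $S'$ and $S''$ are bounded, and the martingales have quadratic variation $O(k^{-2})$. By Gronwall's inequality, on our event
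\begin{equation}\label{lln}
S_{M_n+B_t}(w_t)-\zeta\to0,\qquad H_{M_n+B_t}(w_t)-H_{M_n}(w)+\tfrac t2\im\zeta^2\to0
\end{equation}
in probability. Choose the subsequence so that this holds almost surely for all rational $w$ and integer $L$.

Suppose $M_n\Rightarrow q$. As $S_q(\ii v)=O(v^{1/3})$ for large $v$, the set of $w$ allowed in \eqref{flow} is open and nonempty. By \eqref{lln}, Lemma \ref{lem.normal} and analytic continuation, $H_{M_n+B_t}$ converges to a function which depends only on $q$. For $q=\gamma_\theta$ this function is $H_{\theta+t}$, by the explicit formulas.

For general $q$ we identify the limit on a particular sequence. We may assume $\theta\le\tau$, as $\tau$ is arbitrary. Corollary \ref{cor.fluc} provides deterministic matrices $M_n^0\Rightarrow\gamma_\theta$. By Lemma \ref{lem.move}(i), $M_n^1=M_n^0+(q-\gamma_\theta)[M_n^0]\Rightarrow q$. Lemma \ref{lem.move}(ii), applied to $M_n^0+B_t$ and $M_n^1+B_t$, shows that the limit is $H_{q'}$ for some $q'\in\cP_{\theta+t}$. This $q'$ satisfies \eqref{flow}.

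Finally, \eqref{flow} determines $q'$ up to a shift of $u$. No nonzero shift stays in $\cP_{\theta+t}$, because $\gamma'_{\theta+t}(u)\asymp|u|^{-1/4}$ is not square integrable at infinity.
\end{proof}

From now on $\Phi$ is a Lipschitz function on $\cP$, and constants may depend on it. For $t=m\Delta$ put
$$V_n(M)=-k^{-2}\log\E\exp\big(-k^2\Phi(q_{M+B_t})\big),\qquad v(\Delta,m)=\inf\{\Phi(q_m)+\beta\cA\},$$
where the infimum is over chains with step $\Delta$ and length $m$. The Bou\'e--Dupuis formula \cite{BD}, in our normalization, states that
\begin{equation}\label{BD}
V_n(M)=\inf_U\E\Big[\Phi\big(q_{M+B_t+\int_0^tU_sds}\big)+\frac\beta4\int_0^t\|U_s\|_2^2\,ds\Big].
\end{equation}
The infimum is over progressively measurable matrix processes $U$ of class $\beta$. It can be restricted to $\E\int\|U_s\|_2^2ds\le C$, since $\Phi$ is bounded. Adding the constant $(M-M')/t$ to $U$, we see that
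\begin{equation}\label{CM}
|V_n(M)-V_n(M')|\le Ct^{-1/2}\|M-M'\|_2 .
\end{equation}
Weyl's inequality and interlacing give
\begin{equation}\label{weyl}
|V_n(M)-V_n(M')|\le C\min\big(\|M-M'\|,\ k^{-1}\operatorname{rank}(M-M')\big).
\end{equation}
These constants do not depend on $t$.

\begin{prop}\label{prop.gauss}
If $M_n\Rightarrow\gamma_{\tau-t}$ are deterministic, then
$$v(\Delta,m)\le\liminf V_n(M_n)\le\limsup V_n(M_n)\le v(\Delta,m)+C\sqrt\Delta,$$
with $C$ depending only on $\Phi$.
\end{prop}
\begin{proof}
For the lower bound, take nearly optimal controls in \eqref{BD}, along a sequence which attains the lower limit. Put
$$L_j=M_n+B_{j\Delta}+\int_0^{j\Delta}U_sds,\qquad L_j'=L_{j-1}+B_{j\Delta}-B_{(j-1)\Delta}.$$
By Cauchy--Schwarz, $\int_0^t\|U_s\|_2^2ds\ge\Delta^{-1}\sum_j\|L_j-L_j'\|_2^2$. Pass to a subsequence on which Lemma \ref{lem.flow} holds for each of the $m$ increments of $B$. Fix a sample point at which the expression inside the expectation in \eqref{BD} has a finite lower limit, and a subsequence attaining it. Apply Lemmas \ref{lem.flow} and \ref{lem.move}(ii) alternately. We obtain a further subsequence and a chain with
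$$L_j'\Rightarrow\Pi_\Delta q_{j-1},\qquad L_j\Rightarrow q_j,\qquad\|q_j-\Pi_\Delta q_{j-1}\|_{L^2}\le\lim\|L_j-L_j'\|_2 .$$
So the lower limit is almost surely at least $v(\Delta,m)$, and Fatou's lemma applies.

For the upper bound, take a chain and put $Y_j=q_j-\Pi_\Delta q_{j-1}$. Starting from $L_0=M_n$, define $L_j'$ as above and $L_j=L_j'+Y_j[L_j']$. By Lemmas \ref{lem.flow} and \ref{lem.move}(i), $L_m'\Rightarrow\Pi_\Delta q_{m-1}$ in probability. We apply each displacement one step late. That is, $U_s=0$ for $s\le\Delta$, and $U_s=Y_j[L_j']/\Delta$ for $j\Delta<s\le(j+1)\Delta$, $1\le j<m$. This control is adapted, costs at most $\beta\cA$, and produces exactly $L_m'$ at time $t$. Therefore
$$\limsup V_n(M_n)\le\Phi(\Pi_\Delta q_{m-1})+\beta\cA\le\Phi(q_m)+\beta\cA+C\sqrt{\Delta\cA}.$$
Only chains with $\cA\le2\|\Phi\|_\infty$ matter in $v(\Delta,m)$, and the claim follows.
\end{proof}

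\section{Proof of the large deviation principle}\label{sec.proof}
On events of probability $e^{-Ck^2}$, the first summand in \eqref{decomp} need not be close to its typical profile. The next lemma shows that for large $t$ its deviation splits into three parts, each of which is harmless by \eqref{CM} or \eqref{weyl}. Put $T=t-\tau$ and $\alpha=1/100$. Constants in this section do not depend on $T$.

\begin{lem}[Loss of memory]\label{lem.forget}
For each sufficiently large $T$ there are sets $\mathcal G_n$ of matrices with $\P(M_n^{(t)}\notin\mathcal G_n)\le\exp(-T^\alpha k^2)$ for large $n$, and with the following property. For any sequence $M_n\in\mathcal G_n$ there are, along a subsequence, matrices $M_n'\Rightarrow\gamma_{-T}$ such that
$$\limsup|V_n(M_n)-V_n(M_n')|\le CT^{-\alpha}.$$
\end{lem}
\begin{proof}
Write $\gamma=\gamma_{-T}$, $\zeta_0=\sqrt{T/3}$ and $x_T=2\zeta_0^3$. The cubic equation for $\zeta=S_{-T}(w)$ reads
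\begin{equation}\label{edge}
x_T-w=(\zeta-\zeta_0)^2(\zeta+2\zeta_0).
\end{equation}
The density $\rho_{-T}(x)=T^{1/2}\rho_{-1}(T^{-3/2}x)$ vanishes exactly on $[-x_T,x_T]$. It has square root edges and grows like $|x|^{1/3}$. Hence $\gamma(0\pm)=\pm x_T$ and
\begin{equation}\label{slope}
\gamma'(u)\le C\big(T^{1/6}|u|^{-1/3}+|u|^{-1/4}\big),\qquad u\ne0 .
\end{equation}

We impose countably many conditions, in the notation of Corollary \ref{cor.fluc}.
\begin{itemize}
\item[(a)] For rational $x$, choose $w_x=x+\ii v$ with $0<v\le T^{3/2}+|x|$ and $\kappa(w_x)=(T+|x|)^\alpha$. This is possible because $\kappa\asymp v^{4/3}$ at the upper end of this range. Here $\chi\le|\zeta|^4\le C(T+|x|)^2$. We require $\cD(w_x)\le\frac12(T+|x|)^\alpha$.
\item[(b)] For integers $v\ge T^2$ we have $\chi(\ii v)\le1$ and $\kappa(\ii v)\asymp v^{4/3}$. We require $\cD(\ii v)\le T$.
\item[(c)] Let $w_\pm=\pm(x_T-T^{2/5})+\ii T^{1/3}$. By \eqref{edge} and symmetry, $\im\zeta\asymp T^{1/3-9/20}$, so $\chi\asymp T^{-1/15}$ and $\kappa\asymp T^{13/60}$. We require $\cD(w_\pm)\le T^{-\alpha}$.
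\end{itemize}
By Corollary \ref{cor.fluc}, each condition fails with probability at most $\exp(-2T^\alpha k^2)$ for large $n$. For (c) we use the second estimate there and $1/30-2\alpha>\alpha$. Enumerate the conditions, and define $\mathcal G_n$ by the first $j_n$ of them, where $j_n\to\infty$ slowly enough.

Let $M_n\in\mathcal G_n$. By Lemma \ref{lem.normal}, along a subsequence there are limits $H,S,F,q$, and they satisfy all the conditions. From (a) and \eqref{count},
\begin{equation}\label{rigid}
|F(x)-F_{-T}(x)|\le C(T+|x|)^\alpha,\qquad x\in\R .
\end{equation}
By the Nevanlinna representation, $S-S_{-T}$ equals $\int(x-w)^{-2}(F-F_{-T})dx$ plus an affine function of $w$. The affine function vanishes by (b). Integrating in $w$ and comparing boundary values,
\begin{equation}\label{poisson}
H(w)-H_{-T}(w)=\int\frac{\im w}{|x-w|^2}\big(F(x)-F_{-T}(x)\big)dx .
\end{equation}
Take $w=w_+$. By \eqref{rigid}, the region outside $[x_T-2T^{2/5},x_T]$ contributes $O(T^{3\alpha/2-1/15})$, which is $O(T^{-\alpha})$. Inside this interval, $F_{-T}=0$ and $F$ is nondecreasing. Together with (c) and the same argument at $w_-$, this shows that
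\begin{equation}\label{inliers}
|F(x)|\le C_1T^{-\alpha}\qquad\text{for }|x|\le x_T-2T^{2/5}.
\end{equation}

We now estimate $Y=\gamma-q$. For $|u|\ge T^{2\alpha}$, \eqref{rigid} places $q(u)$ between the two values $\gamma(u\pm C(T^{3/2}+|u|)^\alpha)$. By \eqref{slope},
$$|Y(u)|\le C(T^{3/2}+|u|)^\alpha\big(T^{1/6}|u|^{-1/3}+|u|^{-1/4}\big).$$
For $C_1T^{-\alpha}<u\le T^{2\alpha}$, \eqref{inliers} and monotonicity give
$$x_T-2T^{2/5}\le q(u)\le\gamma(2T^{2\alpha})\le x_T+T^{2/5}.$$
So $|Y(u)|\le3T^{2/5}$ there, and likewise for negative $u$. Split $Y=Y_1+Y_2+Y_3$ according to the regions $|u|\le C_1T^{-\alpha}$, $C_1T^{-\alpha}<|u|\le T$ and $|u|>T$. For large $T$ and $n$, the estimates above give
$$\operatorname{rank}Y_1[M_n]\le CT^{-\alpha}k,\qquad\|Y_2[M_n]\|_2^2\le T^{9/10},\qquad\|Y_3[M_n]\|\le T^{-1/10}.$$
By \eqref{CM} and \eqref{weyl}, the matrices $M_n'=M_n+Y[M_n]$ satisfy $|V_n(M_n)-V_n(M_n')|\le CT^{-\alpha}$.

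Finally, $Y\in L^5$. By Fubini's theorem, the right side of \eqref{poisson} equals $\int(\arg(\gamma-w)-\arg(q-w))du$. So Lemma \ref{lem.move}(i) gives $H_{M_n'}\to H_{-T}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.main}]
Fix $\Delta$ and a large $m$, and let $t=m\Delta$. By Proposition \ref{prop.ou} and \eqref{decomp},
$$\mathcal V_n(X_n)=-k^{-2}\log\E\exp\big(-k^2V_n(M_n^{(t)})\big)+o(1).$$
Since $|V_n|\le\|\Phi\|_\infty$, the complement of $\mathcal G_n$ is negligible once $T^\alpha>2\|\Phi\|_\infty$. Lemma \ref{lem.forget} and Proposition \ref{prop.gauss} apply to every sequence $M_n\in\mathcal G_n$, so their conclusion is uniform on $\mathcal G_n$. Hence
$$\limsup_{n\to\infty}|\mathcal V_n(X_n)-v(\Delta,m)|\le C\sqrt\Delta+CT^{-\alpha}.$$
A chain can be extended backward at no cost. So $v(\Delta,m)$ decreases, as $m\to\infty$, to the infimum $v(\Delta)$ over all chains with step $\Delta$. Letting $m\to\infty$ and then $\Delta\to0$, we find that the following limits exist and that
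$$\lim_{n\to\infty}\mathcal V_n(X_n)=\lim_{\Delta\to0}v(\Delta)=\min_\cP(\Phi+\beta\cI_\tau).$$
The second equality follows from the definition of $\cI_\tau$ and the compactness of $\cP$. The definition also shows that $\cI_\tau$ is lower semicontinuous. This Laplace principle, for all bounded Lipschitz $\Phi$, is equivalent to the large deviation principle \cite[Section 1.2]{DE}.

By Lemma \ref{lem.normal}, $q_{\hW_n}$ lies in any given neighborhood of $\gamma_\tau$ as soon as $\cD(w)$ is small at finitely many suitable points. By Corollary \ref{cor.fluc} this fails with probability at most $e^{-ck^2}$. So $\cI_\tau$ is positive away from $\gamma_\tau$.
\end{proof}

\section{Proof of the gap asymptotics}\label{sec.gap}
\begin{proof}[Proof of Theorem \ref{thm.gap}]
Let $J=\inf\{\cI_0(q):|q|\ge1\text{ a.e.}\}$. Replacing $k$ by $r^{-4/3}k$ in Theorem \ref{thm.main} shows that the infimum over $|q|\ge r$ is $r^{8/3}J$. Write $N(r)$ for the number of eigenvalues of $\hW_n$ in $[-r,r]$.

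The sets $\{q:\operatorname{Leb}\{|q|<1\}\le\delta\}$ are compact, and they decrease to $\{|q|\ge1\}$ as $\delta\downarrow0$. Hence
\begin{equation}\label{gapup}
\lim_{\delta\downarrow0}\limsup_{n\to\infty}k^{-2}\log\P(N(1)\le\delta k)\le-\beta J .
\end{equation}
Conversely, let $r'>r>1$, and let $q$ have finite rate and $|q|\ge r'$. Its inverse is finite, by \eqref{tight}, and constant on $(-r',r')$. So all profiles near $q$ give mass at most $\delta$ to $[-r,r]$. Letting $r'\downarrow r$,
\begin{equation}\label{gaplow}
\liminf_{n\to\infty}k^{-2}\log\P(N(r)\le\delta k)\ge-\beta r^{8/3}J .
\end{equation}
Since $N(1)\le N(r)$, letting $r\downarrow1$ proves the first assertion with the constant $-\beta J$.

Now let $X_n$ be Gaussian. We claim that for $r>1$, $L>0$ and $\delta\le1$,
\begin{equation}\label{clear}
\P\big(N(r)\le\delta k,\ \im S_{\hW_n}(\ii)\le L\big)\le e^{C\delta k^2}\,\P(N(1)=0)
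\end{equation}
for large $n$, with $C=C(r,L)$. The unordered eigenvalues of $\hW_n$ have the density
$$p(x)=\prod_{i<i'}|x_i-x_{i'}|^\beta\exp\Big(-\frac{\beta n\eta^2}4\sum_ix_i^2\Big)\Theta(x).$$
Here $\Theta$ is a spherical integral. It is an average of exponentials of linear functions, so it is log-convex.

Take a configuration in the event on the left of \eqref{clear}, for which $x_1,\dots,x_j$ are exactly the points in $[-1,1]$. Fix the other points and put $r_1=(1+r)/2$. Remove from $p$ the factors $|x_i-x_{i'}|^\beta$ with $i\le j$ and $|x_{i'}|\le r$. Their product is at most $e^{Cjk}$. Since $n\eta^2\le k$ and $\im S_{\hW_n}(\ii)\le L$, the logarithm of what remains has Hessian at least $-Ck$ in $(x_1,\dots,x_j)\in[-r_1,r_1]^j$. A convex function on a box attains its maximum at a vertex. So for every $y\in(1,r_1)^j$,
$$\Omega(y)\,p(x)\le e^{Cjk}\sum_{\pm}p(\pm y_1,\dots,\pm y_j,x_{j+1},\dots,x_n),$$
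where the sum is over all choices of signs, and
$$\Omega(y)=\prod_{i<i'\le j}|y_i-y_{i'}|^\beta\prod_{i\le j<i',\ |x_{i'}|\le r}\big|y_i-|x_{i'}|\big|^\beta .$$
Jensen's inequality gives $\int\Omega(y)\,dy\ge e^{-Cjk}$. Integrate first over $y$ and then over $x$. On the right we obtain at most $e^{Cjk}$ times the probability that $N(1)=0$, $N(r)\le\delta k$ and $x_1,\dots,x_j\in[-r,r]$. By exchangeability, $\binom nj$ times this probability is at most $2^{\delta k}\P(N(1)=0)$. Summing over $j\le\delta k$ proves \eqref{clear}.

By \eqref{tight}, the restriction on $\im S_{\hW_n}(\ii)$ is negligible for large $L$. Combine \eqref{gapup}--\eqref{clear}, and let $\delta\downarrow0$ and then $r\downarrow1$. This gives $k^{-2}\log\P(N(1)=0)\to-\beta J$ in the Gaussian case, for every admissible sequence $k_n$.

It remains to find $J$, which does not depend on the model. Take the GUE with the source $\pm1$, so that $\eta=(k/n)^{3/4}$. For fixed $k$, Theorem \ref{thm.pearcey} gives $\P(N(1)=0)\to p(k^{3/4})$. If $k_n\to\infty$ slowly enough, then $k^{-2}\log\P(N(1)=0)\to-9\cdot2^{-17/3}$. Hence $J=9\cdot2^{-20/3}$.
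\end{proof}

\end{document}
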